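\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On maximum likelihood for multivariate spatial processes\\ with spectral zeros and gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
The increasing-domain theory of Gaussian maximum likelihood at irregular locations rests on a uniform lower bound for the smallest eigenvalue of the covariance matrix. This bound can fail when the spectral density has zeros. We develop the theory without it. For any separated design subject to arbitrarily small independent random perturbations, the estimator is asymptotically normal and efficient as soon as the spectral density matrix is nonsingular on a set of measure larger than $(2\pi)^d$ times the sampling density. The main step is to prove that all negative moments of the eigenvalue distribution are then bounded. For every separated deterministic design, the estimator is strongly consistent if the spectral density matrix is nonsingular almost everywhere. Both conditions are sharp. Asymptotic normality can fail just below the threshold, and consistency can fail with spectral gaps of arbitrarily small density.

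\section{Introduction}

Which covariance models and sampling designs make the maximum likelihood estimator consistent, and which make it asymptotically normal? We study this question, which motivated Bachoc and Furrer \cite{BF16}, for a centered stationary Gaussian process
\[
\bigl\{Z_k(s): s\in\IR^d,\ 1\le k\le p\bigr\}
\]
whose matrix covariance function belongs to a parametric family $\{C_\theta\}$. Each component is observed at its own locations, which keep a fixed minimal distance from each other. We write $N$ for the total number of observations and $\Sigma_\theta$ for their covariance matrix.

Since \cite{MM84}, the general results for irregular locations have required the smallest eigenvalue $\lambda_1(\Sigma_\theta)$ to stay away from zero; see \cite{SR12,Bac14,FBD16} and the survey \cite{Bac20}. It is proved in \cite{BF16}, extending \cite{Bac14}, that this holds if the spectral density matrix $\hat C_\theta(f)$ is nonsingular at \emph{every} frequency $f$. The same article observes that almost every frequency is not enough: for the triangular covariance on a regular grid, $\lambda_1(\Sigma_\theta)\to0$. Yet spectral zeros are common. They occur in the classical compactly supported models of geostatistics and whenever a field is averaged over pixels, and filtering can remove whole bands. For time series, consistency with spectral zeros goes back to \cite{Han73}, and non-Gaussian limits are known to occur \cite{DD96}. Those arguments use the regular grid. We know of no general result for irregular locations that dispenses with the eigenvalue bound.

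In this article we provide such results. Let $\Omega_\theta$ be the set of frequencies at which $\hat C_\theta$ is nonsingular. Under the usual decay and identifiability conditions we prove the following.
\begin{itemize}
\item Let the locations be independent perturbations, however small, of a design of upper density $D$. If $\Omega_\theta$ has measure larger than $(2\pi)^dD$ for all $\theta$, then the estimator is asymptotically normal and efficient at rate $\sqrt N$ (Theorem~\ref{thm:normal}). Nothing is assumed about the shape of $\Omega_\theta$ or the order of the zeros, and both may depend on $\theta$.
\item If $\Omega_\theta$ has full measure for all $\theta$, then the estimator is strongly consistent for every deterministic design (Theorem~\ref{thm:cons}).
\item The first threshold cannot be lowered, and full measure cannot be replaced by density $1-\eps$ (Propositions~\ref{prop:below} and~\ref{prop:incons}).
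\end{itemize}
In particular, univariate models with compact support or exponential decay need no spectral condition at all.

The uniform eigenvalue bound is false in both settings, so it has to be replaced. For perturbed designs we show that $\IE\tr(\Sigma_\theta^{-r})=O(N)$ for every $r>0$ (Theorem~\ref{thm:random}). For deterministic designs we show that $\lambda_1(\Sigma_\theta)\ge e^{-o(N)}$ (Theorem~\ref{thm:det}).

The closest work on these bounds is in Fourier analysis. The uniform bound is an interpolation property of the design for Paley--Wiener spaces \cite{UZ24}, and our threshold is Landau's necessary density condition for that property \cite{Lan67}. Landau's condition is not sufficient in general, although its strict form is sufficient for open spectra and the special designs of \cite{OU08}. Random sampling as a remedy for aliasing goes back to \cite{SS60}, and independent perturbations of exponential bases on one interval are studied in \cite{CL97}. For Toeplitz matrices, the decay of the smallest eigenvalue is surveyed in \cite{BG22}. It is bounded in \cite{KK16} by means of the Tur\'an--Nazarov inequality, which is also one of our tools.

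Section~\ref{sec:eig} sets the notation and proves the eigenvalue bounds. Section~\ref{sec:ml} treats maximum likelihood, and Section~\ref{sec:conc} contains examples and the sharpness results.

\section{Notation and eigenvalue bounds}\label{sec:eig}

We write $|x|$ for the maximum norm, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius (Hilbert--Schmidt) norm. The Lebesgue measure of $G\subset\IR^d$ is $|G|$, and $B_w=[-w,w]^d$. The letter $K$ denotes finite positive constants, independent of the sample size and of the realized locations, that may change from line to line. Let $\Theta\subset\IR^q$ be compact and let $C_\theta=\{c_{\theta k\ell}\}_{1\le k,\ell\le p}$, $\theta\in\Theta$, be continuous matrix covariance functions. The constants $A<\infty$ and $0<\tau\le1$ are fixed.

\begin{ass}\label{ass:cov}
For all $k,\ell$, $x\in\IR^d$ and $\theta,\theta'\in\Theta$,
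\[
|c_{\theta k\ell}(x)|\le\frac{A}{1+|x|^{d+\tau}},\qquad
|c_{\theta k\ell}(x)-c_{\theta'k\ell}(x)|\le\frac{A|\theta-\theta'|}{1+|x|^{d+\tau}}.
\]
\end{ass}

The matrix $\hat C_\theta(f)=(2\pi)^{-d}\int C_\theta(x)e^{-\imath f\cdot x}dx$ is then jointly continuous. By Bochner's theorem it is positive semi-definite and integrable, and Fourier inversion holds. We define the open set
\[
\Omega_\theta=\{f\in\IR^d:\det\hat C_\theta(f)>0\}.
\]
The component $Z_k$ is observed at $x^{(k)}_1,\dots,x^{(k)}_{n_k}$. We let $N=n_1+\dots+n_p$, and $\Sigma_\theta$ is the $N\times N$ matrix with entries $c_{\theta k\ell}(x^{(k)}_i-x^{(\ell)}_j)$.

\begin{ass}\label{ass:sep}
There is $\Delta>0$ such that $|x^{(k)}_i-x^{(k)}_j|\ge\Delta$ for all $k$ and $i\ne j$.
\end{ass}

These two assumptions are in force throughout. Bounding row sums gives
\begin{equation}\label{eq:upper}
\|\Sigma_\theta\|\le K,\qquad \|\Sigma_\theta-\Sigma_{\theta'}\|\le K|\theta-\theta'|.
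\end{equation}
The next assumption describes perturbed designs.

\begin{ass}\label{ass:rand}
The locations are random and independent of the process, and every realization satisfies Assumption~\ref{ass:sep}. Each $x^{(k)}_i$ has a density bounded by $A$ and lies within distance $A$ of a deterministic point $a^{(k)}_i$. For each $k$, the variables $x^{(k)}_i$, $i\ge1$, are independent. Two locations of different components are either independent or equal.
\end{ass}

This covers the perturbed grids of \cite{Bac14}, with collocated or non-collocated observations. The upper density of the design is
\[
D=\max_{k}\ \limsup_{L\to\infty}\ \sup_{x\in\IR^d}L^{-d}\,\#\{i:a^{(k)}_i\in x+[0,L]^d\}.
\]

We shall use four standard facts. For a finite $\Delta$-separated family $(x_j)_{j\in J}$ and $v\in\IC^J$, let $P_v(f)=\sum_jv_je^{\imath f\cdot x_j}$. Let $\|\cdot\|_G$ be the norm of $L^2(G)$, and define the Gram matrix $\Gamma_G$ by $v^*\Gamma_Gv=\|P_v\|_G^2$.

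First, if $G\subset\Omega_{\theta_*}$ is compact, there is $t>0$ such that, for all $\theta$ in a neighborhood of $\theta_*$ and all designs,
\begin{equation}\label{eq:reduce}
\Sigma_\theta\succeq t\,\diag\bigl(\Gamma^{(1)}_G,\dots,\Gamma^{(p)}_G\bigr).
\end{equation}
Here $\Gamma_G^{(k)}$ is built from the locations of $Z_k$. This is the argument of \cite{BF16}: we have $v^*\Sigma_\theta v=\int z(f)^*\hat C_\theta(-f)z(f)df$ with $z=(P_{v^{(k)}})_k$, and $\hat C_\theta(-f)=\overline{\hat C_\theta(f)}\succeq tI$ on $G$.

Second, by the Ingham--Kahane inequalities \cite{Kah62}, there are a cube $B$ and $b_0>0$, depending only on $d$ and $\Delta$, such that
\begin{equation}\label{eq:ingham}
\max_B|P_v|\ge b_0\|v\|,\qquad\text{and}\qquad \|P_v\|_G\le K_G\|v\|\quad\text{for every bounded }G.
\end{equation}

Third, let $\psi(x)=\int e^{\imath\omega\cdot x}d\mu(\omega)$ with $\mu$ supported in $B_w$, and write $\psi v=(\psi(x_j)v_j)_j$. Then $P_{\psi v}(f)=\int P_v(f+\omega)d\mu(\omega)$, so that
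\begin{equation}\label{eq:mult}
\|P_{\psi v}\|_G\le|\mu|(\IR^d)\,\|P_v\|_{G+B_w}.
\end{equation}

Fourth, say that $\sum_jR_j(t)e^{\imath\omega_jt}$, with polynomials $R_j$ and real $\omega_j$, has order $\sum_j(1+\deg R_j)$. There is $K_0=K_0(d)\ge1$ with the following property. If the restriction of $P$ to every line has order at most $m$, then for every cube $Q$ and measurable $E\subset Q$,
\begin{equation}\label{eq:TN}
\sup_Q|P|\le\bigl(K_0|Q|/|E|\bigr)^m\sup_E|P|.
\end{equation}
For $d=1$ and constant $R_j$ this is the Tur\'an--Nazarov inequality \cite{Naz93}. Polynomial coefficients follow by merging frequencies. For $d>1$, polar coordinates at a maximum point of $|P|$ give a segment on which $E$ has relative measure at least $|E|/(d|Q|)$, as in \cite{BG73}.

The central result of this section is the following.

\begin{thm}\label{thm:random}
Let Assumptions \ref{ass:cov}, \ref{ass:sep} and \ref{ass:rand} hold, and let $|\Omega_\theta|>(2\pi)^dD$ for all $\theta\in\Theta$. Then, for every $r>0$,
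\[
\sup_{n_1,\dots,n_p}\ \frac1N\,\IE\,\sup_{\theta\in\Theta}\tr\bigl(\Sigma_\theta^{-r}\bigr)<\infty.
\]
In particular, for every $\eps>0$, $\IP\{\inf_\theta\lambda_1(\Sigma_\theta)\ge N^{-\eps}\}\to1$ as $N\to\infty$.
\end{thm}

The proof shows that a positive proportion of small eigenvalues is very unlikely (Lemma~\ref{lem:few}), and that one exponentially small eigenvalue forces such a proportion (Lemmas~\ref{lem:remez} and~\ref{lem:local}).

Fix $\theta_*$. Choose a finite union $G$ of closed cubes with disjoint interiors, and $w>0$, such that $|G|>(2\pi)^dD$ and $G+B_{2w}\subset\Omega_{\theta_*}$. Put $G_1=G+B_w$ and $G_2=G+B_{2w}$. By \eqref{eq:reduce} and the compactness of $\Theta$, it suffices to prove that
\begin{equation}\label{eq:goal}
\IE\tr\bigl\{(\Gamma^{(k)}_{G_2})^{-r}\bigr\}\le K_rn_k\qquad\text{for all }r>0.
\end{equation}
We fix $k$ and drop it from the notation. Index sets $J$ are finite and deterministic.

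\begin{lem}\label{lem:few}
For all $\eps,r>0$ there is $\eta>0$ such that, whenever $1\le\#J\le n$,
\[
\IP\{\Gamma_G\text{ has at least }\eps n\text{ eigenvalues in }[0,\eta]\}\le e^{-rn}.
\]
\end{lem}

\begin{proof}
We work in $H=L^2(G,df/|G|)$, where $e_x(f)=e^{\imath f\cdot x}$ is a unit vector. Put $\kappa=(2\pi)^d/|G|$ and $b=(1-\kappa D)/3>0$. Plancherel's formula reads $\int|\langle\phi,e_x\rangle|^2dx=\kappa\|\phi\|^2$. Let $U:\IC^J\to H$ be the map $v\mapsto P_v$, let $\Gamma=U^*U=\Gamma_G/|G|$, and let $M\ge1$ be a uniform bound on $\|\Gamma\|$. Consider the kriging variance with nugget $\eta$,
\[
g_\eta(x)=1-\|(\Gamma+\eta)^{-1/2}U^*e_x\|^2=\eta\,\langle(UU^*+\eta)^{-1}e_x,e_x\rangle .
\]
It is nondecreasing in $\eta$, and
\begin{equation}\label{eq:total}
0\le\int_{\IR^d}(1-g_\eta)=\kappa\tr\{\Gamma(\Gamma+\eta)^{-1}\}\le\kappa n .
\end{equation}
Let $g_{\eta,j}\ge g_\eta$ be the same function built from the points $x_i$ with $i\in J$, $i<j$. Taking successive Schur complements gives
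\begin{equation}\label{eq:det}
\det(\Gamma+\eta)=\prod_{j\in J}\{\eta+g_{\eta,j}(x_j)\}.
\end{equation}

\emph{Step 1: a trace estimate in the manner of Landau.} Let $Q$ be a cube of side $L$, and define $V:H\to L^2(Q)$ by $V\phi(x)=\langle\phi,e_x\rangle$. The operator $W=VU(\Gamma+\eta)^{-1/2}$ satisfies $\|W\|^2\le\kappa$ and $\|W\|_F^2=\int_Q(1-g_\eta)$. Split the columns of $U$ according to whether $x_j\in Q$. This writes $W=W_1+W_2$ with $W_1$ of rank at most $\#\{j:x_j\in Q\}$. Projecting on the range of $W_1$ and on its orthogonal complement, we get
\[
\int_Q(1-g_\eta)\le\kappa\,\#\{j:x_j\in Q\}+\frac1\eta\sum_{x_j\notin Q}\int_Q|\langle e_{x_j},e_x\rangle|^2dx .
\]
Since $G$ is a finite union of cubes, $|\langle e_t,e_0\rangle|\le K\prod_{a=1}^d(1+|t_a|)^{-1}$ for $t\in\IR^d$. By separation, the last sum is at most $K\int_Q\{1+\dist(x,Q^c)\}^{-1}dx=o(L^d)$. The first term is at most $\{\kappa D+o(1)\}L^d$. Hence there is a deterministic $L(\eta)\ge1$ such that
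\begin{equation}\label{eq:landau}
\int_Qg_\eta\ge2b|Q|\qquad\text{for every cube $Q$ of side }L(\eta).
\end{equation}

\emph{Step 2: small values.} For all $L,\beta>0$ there is $\sigma=\sigma(L,\beta)\in(0,1)$, \emph{not depending on $\eta$}, such that
\begin{equation}\label{eq:small}
\max_{|x-a_j|\le L+A}g_{\eta,j}(x)\ge b\quad\Longrightarrow\quad\IP\{g_{\eta,j}(x_j)\le\sigma\mid x_i,\ i<j\}\le\beta .
\end{equation}
Indeed, $g_{\eta,j}(x)=\|Te_x\|^2$ for a contraction $T$. So $g_{\eta,j}\ge|F|^2$, with equality at the maximum point in \eqref{eq:small}, for some $F(x)=\langle\phi,e_x\rangle$ with $\|\phi\|\le1$. After translation by $a_j$, the functions of this form with $\max_{B_{L+A}}|F|^2\ge b$ are a compact family for locally uniform convergence. Each of them is real analytic and nonzero, so its zero set is null. Therefore $|\{x\in B_A:|F(x)|^2\le\sigma\}|\to0$ as $\sigma\to0$, uniformly over the family. As $x_j$ has a bounded density, \eqref{eq:small} follows.

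\emph{Step 3: choice of a level.} Given an integer $R$ and $\beta\in(0,1)$, let $\eta_0=1$. For $t=1,\dots,R$, put $L_t=L(\eta_{t-1})$ and $\sigma_t=\sigma(L_t,\beta)$, and choose $\eta_t\in(0,\eta_{t-1})$ with
\begin{equation}\label{eq:levels}
\eta_t^{\eps/2}<\sigma_t/(2M).
\end{equation}
By \eqref{eq:total}, some $t\le R$ satisfies $\int(g_{\eta_{t-1}}-g_{\eta_t})\le\kappa n/R$. Tile $\IR^d$ by cubes of side $L_t$. By \eqref{eq:landau}, the tiles on which $g_{\eta_t}<b$ everywhere have total volume at most $\kappa n/(bR)$. They contain at most $Kn/R$ locations, with $K$ independent of $L_t$. Fix $R$ so that this number is at most $\eps n/4$. Every other index $j$ satisfies the hypothesis of \eqref{eq:small} with $(\eta,L)=(\eta_t,L_t)$.

Call $j$ exceptional at level $t$ if it satisfies this hypothesis and $g_{\eta_t,j}(x_j)\le\sigma_t$. By successive conditioning, the probability that some level has more than $\eps n/4$ exceptional indices is at most $R2^n\beta^{\eps n/4}$. Fix $\beta$ so that this is at most $e^{-rn}$ for all $n\ge1$. Outside this event, \eqref{eq:det} gives $\det(\Gamma+\eta_t)\ge\sigma_t^n\eta_t^{\eps n/2}$ at the level $t$ selected above. If $\Gamma$ had at least $\eps n$ eigenvalues in $[0,\eta_R]$, we would also have $\det(\Gamma+\eta_t)\le(2M)^n\eta_t^{\eps n}$. This contradicts \eqref{eq:levels}, so $\eta=|G|\eta_R$ has the required property.
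\end{proof}

In the next two lemmas, the locations indexed by $J$ lie in a deterministic cube of side $n\ge1$, so that $\#J\le Kn^d$. Let $\cT_m$ be the span of the $m^d$ functions $e^{\imath\pi l\cdot x/n}$, $l\in\{0,\dots,m-1\}^d$. For $\psi\in\cT_m$, let $\|\psi\|$ be the Euclidean norm of its coefficients. Put
\[
\delta_m=m^{-d}(m/n)^{4d^2m}.
\]
Let $\cE_m$ be the event that some $\psi\in\cT_m$ with $\|\psi\|=1$ satisfies $|\psi(x_j)|\le\delta_m$ for at least $3m^d/2$ indices $j\in J$.

\begin{lem}\label{lem:remez}
There is $K_1$ such that, for $2\le m\le n/K_1$, the event $\cE_m$ is empty if $d=1$, and $\IP(\cE_m)\le(K_1m/n)^{m^d}$ if $d\ge2$.
\end{lem}

\begin{proof}
Let $Q$ be a deterministic cube of side $2n$ containing the locations. It is a period cell, so $\|\psi\|=1$ implies $\max_Q|\psi|\ge1$.

Let $d=1$. Then $\psi$ is a polynomial of degree at most $m-1$ in $z=e^{\imath\pi x/n}$. Among the points $z_j=e^{\imath\pi x_j/n}$, the $l$th nearest neighbor of any point is at distance at least $l\Delta/n$. The Lagrange polynomials for any $m$ of these points are thus bounded on the unit circle by $(2n/\Delta)^{m-1}/(m-1)!\le(Kn/m)^m$. On $\cE_m$ we would get $1\le m\delta_m(Kn/m)^m=(Km^3/n^3)^m$, which is false if $K_1$ is large.

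Let $d\ge2$. We first note that, for $\|\psi\|=1$ and $0<\delta<1$,
\begin{equation}\label{eq:sublevel}
|\{t\in Q:|\psi(t)|\le\delta\}|\le Kn^d\delta^{1/(dm)}.
\end{equation}
To see this, let $\psi_a(t_1,\dots,t_a)$ be the maximum of $|\psi|$ over the last $d-a$ coordinates. If $|\psi(t)|\le\delta$, there is a first $a\ge1$ with $\psi_a\le\delta^{1/d}\psi_{a-1}$, and then $\psi_{a-1}>0$. Fix $t_1,\dots,t_{a-1}$, and freeze the last $d-a$ coordinates at a point where the maximum $\psi_{a-1}$ is attained. Applying \eqref{eq:TN} in the $a$th coordinate shows that the possible values of $t_a$ have relative measure at most $K\delta^{1/(dm)}$. This proves \eqref{eq:sublevel}.

Put $M=m^d$ and associate with $x_j$ the row $(e^{\imath\pi l\cdot x_j/n})_l\in\IC^M$. Almost surely, any $M-1$ rows are linearly independent. Thus each $I\subset J$ of size $M-1$ determines, up to a phase, a unit element $\psi_I\in\cT_m$ vanishing at $x_i$, $i\in I$.

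Suppose that $\cE_m$ occurs with the index set $T$. Following the maximal volume principle \cite{GT01}, choose $I\subset T$ of size $M-1$ whose rows span the largest volume $\mathcal V$. For $j\in T\setminus I$, the square matrix with rows indexed by $I\cup\{j\}$ has a singular value at most $\sqrt M\delta_m$. Hence one of its rows is within distance $M\delta_m$ of the span of the others, and its determinant has modulus at most $M\delta_m\mathcal V$. This modulus equals $|\psi_I(x_j)|\mathcal V$. Therefore $|\psi_I(x_j)|\le M\delta_m$ for at least $h=\lceil M/2\rceil$ indices $j\notin I$.

Now fix $I$ and condition on $(x_i)_{i\in I}$. The events $\{|\psi_I(x_j)|\le M\delta_m\}$, $j\notin I$, are independent. The sum of the densities of the locations is bounded, so by \eqref{eq:sublevel} their probabilities add up to at most $\mu=Kn^d(m/n)^{4d}$. At least $h$ of them occur with probability at most $\mu^h/h!$. A union bound over $I$ gives, for $K_1$ large,
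\[
\IP(\cE_m)\le\{K(n/m)^d\}^M\,\{K(m/n)^{3d}\}^{M/2}\le(K_1m/n)^{dM/2}\le(K_1m/n)^M.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:local}
Let $\gamma,r>0$. For $n$ large enough, uniformly in $J$,
\[
\IP\bigl\{\text{there is }v\in\IC^J\text{ with }|v|=1\text{ and }\|P_v\|_{G_1}\le e^{-\gamma n}\bigr\}\le e^{-rn}.
\]
\end{lem}

\begin{proof}
Suppose that such a $v$ exists. Let $s(1)\ge s(2)\ge\cdots$ be the moduli of its entries, continued by zeros, and put $t(m)=s(\lceil3m^d/2\rceil)$. We show that many entries of $v$ are much larger than $e^{-\gamma n}$.

\emph{Step 1: of the order of $n$ entries.} Let $k_0=\lfloor\gamma'n\rfloor$, and let $u$ retain the $k_0$ largest entries of $v$. By Chebyshev's inequality, $|P_u|\le K\|P_u\|_{G_1}$ on half of $G_1$. Applying \eqref{eq:ingham} and \eqref{eq:TN} on a cube containing $B\cup G_1$, we get
\[
K^{-k_0}\le\|P_u\|_{G_1}\le e^{-\gamma n}+Kn^ds(k_0).
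\]
We can therefore fix $\gamma'>0$ so that $s(k_0)\ge e^{-\gamma n/4}$ for large $n$.

\emph{Step 2: enlarging the number of entries.} Let $m\ge2$ with $2\pi m/n\le w$. We claim that, outside $\cE_m$,
\begin{equation}\label{eq:grow}
\delta_m^2\,t(m)\le K_2n^{2d}\bigl\{s(2m^d)+e^{-\gamma n}\bigr\}.
\end{equation}
We may assume $t(m)>0$. Outside $\cE_m$, for each $\psi\in\cT_m$,
\begin{equation}\label{eq:visible}
|\psi(x_j)|\ge\delta_m\|\psi\|\quad\text{for some index $j$ of the $\lceil3m^d/2\rceil$ largest entries of }v.
\end{equation}
The integral over $G$ of $\sum_{l\in\{0,\dots,2m-1\}^d}|P_v(f+\pi l/n)|^2$ is at most $(2m)^de^{-2\gamma n}$. Choose $f_0\in G$ at which this sum does not exceed its mean, and put $v'_j=v_je^{\imath f_0\cdot x_j}$. For $\psi_1,\psi_2\in\cT_m$ we have $\psi_1\psi_2\in\cT_{2m}$ and $\|\psi_1\psi_2\|\le m^{d/2}\|\psi_1\|\|\psi_2\|$. Hence
\[
\Bigl|\sum_{j\in J}v'_j\psi_1(x_j)\psi_2(x_j)\Bigr|\le Km^de^{-\gamma n}\|\psi_1\|\|\psi_2\|.
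\]
Let $T$ index the $2m^d-1$ largest entries of $v$, or all entries if there are fewer. Since $|\psi_i(x)|\le m^{d/2}\|\psi_i\|$,
\begin{equation}\label{eq:iso}
\Bigl|\sum_{j\in T}v'_j\psi_1(x_j)\psi_2(x_j)\Bigr|\le K_2n^{2d}\bigl\{s(2m^d)+e^{-\gamma n}\bigr\}\|\psi_1\|\|\psi_2\|,
\end{equation}
where we take $K_2\ge1$. By \eqref{eq:visible}, the two subspaces
\[
\bigl\{(\overline{\psi(x_j)})_{j\in T}:\psi\in\cT_m\bigr\}\qquad\text{and}\qquad\bigl\{(v'_j\psi(x_j))_{j\in T}:\psi\in\cT_m\bigr\}
\]
have dimension $m^d$. As $\#T<2m^d$, they share a unit vector, with entries $\overline{\psi_1(x_j)}=v_j'\psi_2(x_j)$. For this pair, the left side of \eqref{eq:iso} equals $1$. Moreover \eqref{eq:visible} gives $\|\psi_1\|\le1/\delta_m$ and $\|\psi_2\|\le1/\{\delta_mt(m)\}$. This proves \eqref{eq:grow}.

\emph{Step 3: of the order of $n^d$ entries.} Let $\eps>0$ be small. Define
\[
m_0=\min\bigl\{\lfloor(k_0/2)^{1/d}\rfloor,\lceil\eps n\rceil\bigr\},\qquad m_{i+1}=\lfloor(5/4)^{1/d}m_i\rfloor,
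\]
and stop at the first index $I$ with $m_I\ge\eps n$. For large $n$, the sequence grows geometrically and $m_I\le2\eps n$. Also $t(m_0)\ge s(k_0)$ and $t(m_{i+1})\ge s(2m_i^d)$. With $\rho_i=\delta_{m_i}^2/(2K_2n^{2d})$ we have
\[
\sum_{i=0}^I\log(1/\rho_i)\le K\eps\log(1/\eps)\,n+K\log^2n\le\gamma n/4
\]
for $\eps$ small and $n$ large. By Lemma~\ref{lem:remez}, the event $\bigcup_i\cE_{m_i}$ is empty if $d=1$. If $d\ge2$, then $m_0^d\ge\gamma'n/4$ for large $n$, and this event has probability at most $K(\log n)(2K_1\eps)^{\gamma'n/4}$. Fix $\eps$ so small that this is also at most $e^{-2rn}$ for large $n$.

Outside this event, \eqref{eq:grow} gives $t(m_{i+1})\ge2\rho_it(m_i)-e^{-\gamma n}$. By induction, $t(m_i)\ge e^{-\gamma n/4}\rho_0\cdots\rho_{i-1}$. In particular $\delta_{m_I}t(m_I)\ge e^{-\gamma n/2}$.

\emph{Step 4: many small eigenvalues.} For $\psi\in\cT_{m_I}$, \eqref{eq:visible} and \eqref{eq:mult} now yield
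\[
\|\psi v\|\ge e^{-\gamma n/2}\|\psi\|,\qquad\|P_{\psi v}\|_G\le n^{d/2}e^{-\gamma n}\|\psi\|.
\]
So $\Gamma_G$ has at least $(\eps n)^d$ eigenvalues not exceeding $n^de^{-\gamma n}$. By Lemma~\ref{lem:few}, applied with $Kn^d$ in place of $n$, this has probability at most $e^{-2rn}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
It remains to localize. For a large integer $m$, let $\chi(t)=\prod_{a=1}^d\sinc^m(wt_a/m)$, where $\sinc u=\sin(u)/u$, and let $L=em/w$. The Fourier transform of $\chi$ is supported in $B_w$. Each factor of $\chi$ is at least $5/6$ for $|t_a|\le1/w$ and has modulus at most $\{m/(w|t_a|)\}^m$. Hence
\begin{equation}\label{eq:tail}
\int_{|t|>L}\chi^2\le Ke^{-2m}\int\chi^2.
\end{equation}
For each $j$, let $J_j=\{i\le n_k:|a_i-a_j|\le2L+2A\}$. These locations lie in a deterministic cube of side $n=4L+6A$. Call $j$ bad if the event of Lemma~\ref{lem:local} occurs for $J_j$ with $\gamma=w/12$.

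Suppose that $v\ne0$ satisfies $\|P_v\|_{G_2}\le e^{-m}\|v\|$. We show that its support contains a bad index. For $y\in\IR^d$ put $v_y=\chi(\cdot-y)v$, so that $P_{v_y}(f)=\int\hat\chi(\omega)e^{-\imath\omega\cdot y}P_v(f+\omega)d\omega$. By Plancherel's formula in $y$,
\[
\int\|P_{v_y}\|_{G_1}^2dy\le\|P_v\|_{G_2}^2\int\chi^2,\qquad\text{while}\qquad\int\|v_y\|^2dy=\|v\|^2\int\chi^2 .
\]
Let $u_y$ retain the entries of $v_y$ with $|x_j-y|\le L$. From \eqref{eq:tail} and \eqref{eq:ingham} we obtain $\int\|P_{u_y}\|_{G_1}^2dy\le Ke^{-2m}\int\|u_y\|^2dy$, and the last integral is positive. Thus some $u=u_y\ne0$ satisfies
\[
\|P_u\|_{G_1}\le Kn^{d/2}e^{-m}|u|\le e^{-\gamma n}|u|,
\]
because $\gamma n=em/3+O(1)$. If $j$ belongs to the support of $u$, then $u$ is supported in $J_j$, so $j$ is bad.

Deleting the bad indices therefore leaves a matrix whose eigenvalues all exceed $e^{-2m}$. By interlacing and Lemma~\ref{lem:local}, for every $r$ and all large $m$,
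\[
\IE\,\#\{\text{eigenvalues of }\Gamma_{G_2}\text{ in }[0,e^{-2m}]\}\le\IE\,\#\{\text{bad indices}\}\le n_ke^{-rm}.
\]
As $r$ is arbitrary, summation over $m$ gives \eqref{eq:goal}. The last assertion of the theorem follows from Markov's inequality with $r>1/\eps$.
\end{proof}

We now turn to deterministic locations, which are allowed to change with $N$ as long as $\Delta$ is fixed.

\begin{thm}\label{thm:det}
Let Assumptions \ref{ass:cov} and \ref{ass:sep} hold. Suppose that either
\begin{itemize}
\item[(a)] for every $\theta$, the matrix $\hat C_\theta(f)$ is nonsingular for almost all $f$; or
\item[(b)] for every $\theta$, it is nonsingular for at least one $f$, and the set of locations has diameter $o(N)$.
\end{itemize}
Then $\inf_{\theta\in\Theta}\lambda_1(\Sigma_\theta)\ge e^{-o(N)}$ as $N\to\infty$.
\end{thm}

The diameter condition in (b) holds when $d\ge2$ and the design fills a growing cube.

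\begin{proof}[Proof of Theorem \ref{thm:det}]
Fix $\theta_*$ and $\gamma\in(0,1)$, and let $m=\lceil\gamma N\rceil$. By \eqref{eq:reduce} and compactness, it suffices to find a compact $G\subset\Omega_{\theta_*}$ such that, for large $N$ and each component,
\begin{equation}\label{eq:detgoal}
\|P_v\|_G\ge K^{-m}\qquad\text{whenever }|v|=1,
\end{equation}
with $K$ independent of $\gamma$. After relabeling and translating, $|v_1|=1$ and $x_1=0$.

In case (b), take a closed cube $G\subset\Omega_{\theta_*}$ and a cube $Q\supset B\cup G$. Since $\max_j|x_j|=o(m)$, the Taylor polynomial of $P_v$ of degree $m-1$ approximates it on $Q$ within $N\eps_N^m$, where $\eps_N\to0$. Applying \eqref{eq:TN} to this polynomial, with \eqref{eq:ingham} and Chebyshev's inequality, gives $b_0\le K^m(\|P_v\|_G+N\eps_N^m)$. This proves \eqref{eq:detgoal}.

In case (a), the set $F=(B+B_1)\setminus\Omega_{\theta_*}$ is compact and null. Fix $b\in(0,1)$ with $edb(4K_0)^2\le1/2$. Let $R=\lceil1/\gamma\rceil$ and $L_0=4$. For $t=1,\dots,R$, put $\rho_t=b\gamma/L_{t-1}$, and choose $L_t>L_{t-1}$ so that $|F+B_{4/L_t}|\le\rho_t^d/2$. Define
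\[
G=\{f\in B+B_1:\dist(f,F)\ge2/L_R\}.
\]
There is $t\le R$ such that at most $\gamma N$ locations satisfy $L_{t-1}N<|x_j|\le L_tN$.

We first remove the locations beyond this shell. For each of them choose $\omega_j$ with $\omega_j\cdot x_j=\pi/2$ and $|\omega_j|=\pi/(2|x_j|)$. Let $\psi(x)=\prod_j\cos(\omega_j\cdot x)$ and $u=\psi v$. Then $|u|=1$, the vector $u$ vanishes beyond the shell, and $\psi$ is the transform of a probability measure on $B_{2/L_t}$.

By \eqref{eq:ingham}, there is $f_0\in B$ with $|P_u(f_0)|\ge b_0$. Let $Q$ be the cube with center $f_0$ and side $\rho_t$, and let $E=Q\setminus(F+B_{4/L_t})$. Then $|E|\ge|Q|/2$ and $E+B_{2/L_t}\subset G$, so \eqref{eq:mult} gives $\|P_u\|_E\le\|P_v\|_G$. Consequently $|P_u|\le2|Q|^{-1/2}\|P_v\|_G$ on a subset of $Q$ of measure at least $|Q|/4$.

For the inner locations, those with $|x_j|\le L_{t-1}N$, we have $|(f-f_0)\cdot x_j|\le dbm$ on $Q$. Replace their exponentials in $P_u$ by Taylor polynomials at $f_0$ of degree $m-1$. The total error on $Q$ is at most $N(edb)^m$. The resulting function is a polynomial of degree less than $m$ plus at most $m$ exponentials, so it has order at most $2m$ on every line. By \eqref{eq:TN},
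\[
b_0\le N(edb)^m+(4K_0)^{2m}\bigl\{2|Q|^{-1/2}\|P_v\|_G+N(edb)^m\bigr\}.
\]
The error terms tend to zero by the choice of $b$, and $|Q|\ge\rho_R^d$. This proves \eqref{eq:detgoal}.
\end{proof}

\section{Main results on maximum likelihood}\label{sec:ml}

Given the locations, the observation vector $y$ has the law $\mathcal N(0,\Sigma_0)$, where $\Sigma_0=\Sigma_{\theta_0}$. Let $\hat\theta$ be any measurable global maximizer over $\Theta$ of
\[
\cL(\theta)=-\tfrac12\log\det\Sigma_\theta-\tfrac12y^t\Sigma_\theta^{-1}y .
\]
The inverse exists by \eqref{eq:reduce} whenever $\Omega_\theta\ne\emptyset$. Limits are taken along any sequence of sample sizes with $N$ strictly increasing.

\begin{thm}\label{thm:cons}
Let the hypotheses of Theorem~\ref{thm:det} hold, together with the identifiability condition
\begin{equation}\label{eq:ident}
\liminf_{N\to\infty}\ \inf_{|\theta-\theta_0|\ge\eps}\ \frac1N\|\Sigma_\theta-\Sigma_0\|_F^2>0\qquad\text{for all }\eps>0 .
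\end{equation}
Then $\hat\theta\to\theta_0$ almost surely.
\end{thm}

\begin{proof}
Let $\lambda=\min\{1,\inf_\theta\lambda_1(\Sigma_\theta)\}$. We show that, for any fixed locations with $\lambda>0$ and $N\ge2$,
\begin{equation}\label{eq:rate}
\IP\bigl\{\|\Sigma_{\hat\theta}-\Sigma_0\|_F^2\ge K\log(N/\lambda)\bigr\}\le K/N^2 .
\end{equation}
The theorem then follows from Theorem~\ref{thm:det}, \eqref{eq:ident} and the Borel--Cantelli lemma.

We use the Hellinger affinity, as in \cite{IH81}. Let $\mu_i$ be the eigenvalues of $\Sigma_0^{-1}\Sigma_\theta$. Then the numbers $(\mu_i-1)/(\mu_i+1)$ are the eigenvalues of $(\Sigma_\theta+\Sigma_0)^{-1/2}(\Sigma_\theta-\Sigma_0)(\Sigma_\theta+\Sigma_0)^{-1/2}$. By \eqref{eq:upper},
\begin{equation}\label{eq:aff}
\IE\,e^{\{\cL(\theta)-\cL(\theta_0)\}/2}=\prod_i\Bigl\{1-\Bigl(\frac{\mu_i-1}{\mu_i+1}\Bigr)^2\Bigr\}^{1/4}\le\exp\bigl(-\|\Sigma_\theta-\Sigma_0\|_F^2/K\bigr).
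\end{equation}
With probability at least $1-K/N^2$ we have $\|y\|^2\le N^3$. On this event, $\cL$ is Lipschitz with constant $KN^3/\lambda^2$. Hence the set $\{\theta:\|\Sigma_\theta-\Sigma_0\|_F^2\ge t\}$ contains a deterministic net of at most $K(N^3/\lambda^2)^q$ points on which the maximum of $\cL$ is within $1$ of its maximum on the whole set. By Markov's inequality and \eqref{eq:aff}, this set contains $\hat\theta$ with probability at most $K/N^2+K(N^3/\lambda^2)^qe^{-t/K}$. This gives \eqref{eq:rate}.
\end{proof}

For the limit law we need one derivative in mean square and a local form of \eqref{eq:ident}.

\begin{ass}\label{ass:diff}
The point $\theta_0$ is interior to $\Theta$. There are functions $\dot c_{k\ell}:\IR^d\to\IR^q$, with $|\dot c_{k\ell}(x)|\le A/(1+|x|^{d+\tau})$, such that
\[
r_\delta(x)=\max_{k,\ell}\sup_{|\theta-\theta_0|\le\delta}\bigl|c_{\theta k\ell}(x)-c_{\theta_0k\ell}(x)-(\theta-\theta_0)\cdot\dot c_{k\ell}(x)\bigr|
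\]
satisfies $r_\delta(0)^2+\int r_\delta^2\le A\delta^{2+\tau}$ for small $\delta$. With probability tending to one,
\begin{equation}\label{eq:ident2}
\|\Sigma_\theta-\Sigma_0\|_F^2\ge N|\theta-\theta_0|^2/A\qquad\text{for all }\theta\in\Theta .
\end{equation}
\end{ass}

This follows from the usual smoothness and global and local identifiability conditions, namely (7), (10) and (15) of \cite{Bac20}. Unlike them, it allows the range parameter of the triangular and spherical models. For $u\in\IR^q$, let $\dot\Sigma_u$ have entries $u\cdot\dot c_{k\ell}(x_i^{(k)}-x_j^{(\ell)})$. Put $\dot H_u=\Sigma_0^{-1/2}\dot\Sigma_u\Sigma_0^{-1/2}$ and $\xi=\Sigma_0^{-1/2}y$. The score $S$ and the Fisher information $\cI$ are defined by
\[
u\cdot S=\tfrac12\bigl(\xi^t\dot H_u\xi-\tr\dot H_u\bigr),\qquad u^t\cI u=\tfrac12\|\dot H_u\|_F^2 .
\]

\begin{thm}\label{thm:normal}
Let Assumptions \ref{ass:cov}, \ref{ass:sep}, \ref{ass:rand} and \ref{ass:diff} hold, and let $|\Omega_\theta|>(2\pi)^dD$ for all $\theta\in\Theta$. Then $\cI/N$ and its inverse are bounded in probability, and
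\[
\cI^{1/2}(\hat\theta-\theta_0)\longrightarrow\mathcal N(0,I_q)\qquad\text{in distribution}.
\]
Moreover, the model is locally asymptotically normal at $\theta_0$, and $\hat\theta$ is efficient in the sense that $\hat\theta-\theta_0=\cI^{-1}S+o_P(N^{-1/2})$.
\end{thm}

\begin{proof}
Write $X\lesssim Y$ if $X=O_P(N^\eps Y)$ for every $\eps>0$. By Theorem~\ref{thm:random}, $1/\lambda\lesssim1$. Let $\delta=N^{-1/2}\log N$. By \eqref{eq:rate}, applied conditionally on the locations, and by \eqref{eq:ident2}, we have $\IP(|\hat\theta-\theta_0|\le\delta)\to1$. Below, $\theta=\theta_0+u$, and all bounds are uniform over $|u|\le\delta$.

The difference of two locations either is zero or has a bounded density. For a fixed first location, at most $p$ differences are zero, and the densities of the others have a bounded sum. So the sum of $r_\delta^2$ over all $N^2$ differences has expectation at most $KN\delta^{2+\tau}$. Therefore
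\begin{equation}\label{eq:rem}
\|\Sigma_\theta-\Sigma_0-\dot\Sigma_u\|_F\lesssim N^{-\tau/4}.
\end{equation}
Take $|u|=\delta$ in \eqref{eq:ident2} and \eqref{eq:rem}. Since $\|\Sigma_0\|\le K$, we find that $\cI\succeq(N/K)I_q$ with probability tending to one. Also $\|\dot\Sigma_u\|\le K|u|$, so $\|\cI\|\le K\tr(\Sigma_0^{-2})=O_P(N)$ by Theorem~\ref{thm:random}.

Put $H_\theta=\Sigma_0^{-1/2}\Sigma_\theta\Sigma_0^{-1/2}-I$ and $M_\theta=H_\theta(I+H_\theta)^{-1}$. Then
\[
\cL(\theta)-\cL(\theta_0)=\tfrac12\bigl(\xi^tM_\theta\xi-\tr M_\theta\bigr)+\tfrac12\bigl\{\tr M_\theta-\log\det(I+H_\theta)\bigr\}.
\]
By \eqref{eq:upper} and \eqref{eq:rem},
\[
\|H_\theta\|\lesssim N^{-1/2},\qquad\|H_\theta\|_F\lesssim1,\qquad\|H_\theta-\dot H_u\|_F+\|M_\theta-\dot H_u\|_F\lesssim N^{-\tau/4}.
\]
The second term of the likelihood ratio is thus $-\frac14\|H_\theta\|_F^2+O(N\|H_\theta\|^3)=-\frac12u^t\cI u+o_P(1)$.

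For the first term, put $R_\theta=M_\theta-\dot H_u$. Given the locations, $\xi$ is standard Gaussian, so $|\xi^tR_\theta\xi-\tr R_\theta|$ exceeds $t\|R_\theta\|_F$ with probability at most $2e^{-t/K}$. Its maximum over a net of mesh $N^{-2}$ is therefore $\lesssim N^{-\tau/4}$. Its Lipschitz constant in $\theta$ is $\lesssim N$, so the same bound holds off the net. We have proved that
\begin{equation}\label{eq:lan}
\sup_{|u|\le\delta}\bigl|\cL(\theta_0+u)-\cL(\theta_0)-u\cdot S+\tfrac12u^t\cI u\bigr|=o_P(1).
\end{equation}

For a unit vector $a$, the variable $a\cdot\cI^{-1/2}S$ is, given the locations, a centered Gaussian quadratic form of variance one. Its matrix has operator norm $\lesssim N^{-1/2}$. By Lyapunov's theorem, $\cI^{-1/2}S$ converges in distribution to $\mathcal N(0,I_q)$. Together with \eqref{eq:lan}, this is local asymptotic normality.

Finally, $u_*=\cI^{-1}S$ satisfies $|u_*|\le\delta$ with probability tending to one. The inequality $\cL(\hat\theta)\ge\cL(\theta_0+u_*)$ and \eqref{eq:lan} give $\|\cI^{1/2}(\hat\theta-\theta_0-u_*)\|^2=o_P(1)$, which completes the proof.
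\end{proof}

\section{Concluding remarks}\label{sec:conc}

If the covariance functions have compact support or decay exponentially, then $\det\hat C_\theta$ is real analytic. The spectral hypotheses of Theorems~\ref{thm:cons} and~\ref{thm:normal} then hold, at every sampling density, as soon as each $\hat C_\theta$ is nonsingular at a single frequency. For $p=1$ this only says that the variance is positive.

Consider the example of \cite{BF16} with unknown variance and range:
\[
c_\theta(x)=\sigma^2(1-|x|/a)_+,\qquad\theta=(\sigma^2,a)\in[1/2,2]\times[3/4,2],\qquad\theta_0=(1,1).
\]
Take $x_i=i/2+\eps U_i$, where $0\le\eps\le1/10$ and the $U_i$ are independent and uniform on $[-1,1]$. The diagonal and the first off-diagonal of $\Sigma_\theta$ give \eqref{eq:ident2}. The function $r_\delta$ has bounded support, is $O(\delta)$ within distance $\delta$ of $\pm1$, and is $O(\delta^2)$ elsewhere. So $\hat\theta$ is strongly consistent for $\eps=0$, and it is asymptotically normal and efficient for every $\eps>0$. Nevertheless $\lambda_1(\Sigma_0)\to0$ almost surely for every $\eps$, because the design contains arbitrarily long stretches that are arbitrarily close to the regular grid. Thus the moment bounds of Theorem~\ref{thm:random} cannot be strengthened to a uniform bound.

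The threshold in Theorem~\ref{thm:random} is exact in every dimension, by Landau's argument \cite{Lan67}. Let $p=1$, and observe a perturbed grid of density $D$ in a cube $Q$ of side $L\to\infty$. Suppose that $|\Omega|<(2\pi)^dD$. The matrix $\Sigma$ is the Gram matrix of the functions $\phi_j(f)=\hat c(f)^{1/2}e^{\imath f\cdot x_j}$ in $L^2(\Omega)$. Let $T$ be the compression to $L^2(\Omega)$ of the projection on functions with spectrum in $Q+B_{\sqrt L}$. Then $0\preceq T\preceq I$, and the number of eigenvalues of $\Sigma$ above any fixed $\eta>0$ is at most
\[
\tr T+\frac1\eta\sum_j\langle(I-T)\phi_j,\phi_j\rangle=\Bigl\{\frac{|\Omega|}{(2\pi)^dD}+o(1)\Bigr\}N .
\]
Hence $N^{-1}\tr(\Sigma^{-r})\to\infty$ for every $r>0$. The statistical conclusion can also fail arbitrarily close to the threshold.

\begin{prop}\label{prop:below}
Let $d=p=1$ and $x_i=i+U_i/4$, with $U_i$ as above, so that $D=1$. For $0<a<\pi$, let $c_0$ be a correlation function with a $C^\infty$ spectral density that is positive exactly on $(-a,a)$. Let
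\[
c_\theta(x)=(1+\theta)c_0(x)+\theta^2e^{-|x|},\qquad|\theta|\le1/2,\qquad\theta_0=0.
\]
All hypotheses of Theorem~\ref{thm:normal} hold except that $|\Omega_{\theta_0}|=2a<2\pi$, and $\cI^{1/2}\hat\theta\to0$ in probability.
\end{prop}

\begin{proof}
The diagonal of $\Sigma_\theta$ gives \eqref{eq:ident2}, the other hypotheses are immediate, and $\cI=N/2$. Choose $\eps>0$ with $a<\pi/(1+\eps)$. Let $\chi$ be smooth, equal to $1$ near $[0,1]$ and supported in an interval of length $1+\eps$. For $|f|\le a$, expand $\chi(x/N)e^{\imath fx}$ in a Fourier series of period $(1+\eps)N$. The coefficients with index $|l|\ge N/2-1$ have absolute sum $O(N^{-r})$ for every $r$, uniformly in $f$. Fewer than $N$ exponentials remain, so some unit vector $v$ annihilates their values at the locations. Thus $P_v=O(N^{-r})$ on $[-a,a]$, and $\lambda_1(\Sigma_0)=O(N^{-r})$ for every $r$.

On the other hand, $\lambda_1(\Sigma_\theta)\ge N^{-2}/K$ for $|\theta|\ge1/N$, by the theorem of \cite{BF16} applied to $e^{-|x|}$. For such $\theta$, the largest $\mu_i$ grows faster than any power of $N$, so the product in \eqref{eq:aff} is uniformly $O(N^{-r})$ for every $r$. The net argument for \eqref{eq:rate} needs only polynomially many points on $\{|\theta|\ge1/N\}$. Hence $\IP(|\hat\theta|\ge1/N)\to0$.
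\end{proof}

Next, the null set in Theorem~\ref{thm:det}(a) cannot be replaced by a set of small density without losing consistency. The reason is that the data then resolve exponentially small changes of the spectrum, so that a single real parameter can overfit.

\begin{prop}\label{prop:incons}
For every $\eps\in(0,1)$ there are a family with $d=q=1$ and $p=2$, and deterministic locations depending on $N$, with the following properties. Assumptions \ref{ass:cov} and \ref{ass:sep} and condition \eqref{eq:ident} hold. Every $\hat C_\theta$ is nonsingular outside $F=2\pi\IZ+[-\eps,\eps]$. For some $b>0$, $\IP(|\hat\theta-\theta_0|\ge b)\to1$.
\end{prop}

\begin{proof}
Let $N=2n$ with $n$ large. Let $R(f)$ be the probability that a binomial variable with $h=\lfloor n/4\rfloor$ trials and success probability $(1+\cos f)/2$ is at least $h\{1+\cos(\eps/2)\}/2$. This is a trigonometric polynomial of degree at most $h$ with values in $[0,1]$. By Hoeffding's inequality, $R\ge1/2$ on $[-\eps/4,\eps/4]$, and there is $\gamma>0$ such that $R\le\alpha:=e^{-\gamma n}$ outside $F$.

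\emph{The true model.} Let $W$ have covariance $(1-2|x|)_+$. Let $V$ be independent of $W$, with an even Schwartz spectral density that vanishes exactly on $F$. Let $C_0$ be the covariance function of $(Z_1,Z_2)=(W,W+V)$. Then $\hat C_0$ is nonsingular outside $F$. Observe $Z_1$ at $j$ and $Z_2$ at $j+\alpha$, for $1\le j\le n$. The pairs $(W(j),W(j+\alpha))$ are independent, with correlation $1-2\alpha$ within each pair. Hence $\Sigma_0\succeq2\alpha I$.

\emph{Small perturbations that the data can detect.} Consider the covariance functions
\[
\beta_i(x)=n^{-1}\cos(2\pi ix/n)(1-|x|/n)_+,\qquad0\le i<n.
\]
Let $M_i\succeq0$ be the matrix that $\diag(0,\beta_i)$ yields on the design. Since $\sum_iM_i=\diag(0,I_n)$, the matrices $T_i=\alpha\Sigma_0^{-1/2}M_i\Sigma_0^{-1/2}$ satisfy $\sum_iT_i\preceq I$. Let $m=\lfloor n\min(\gamma,\eps/30)\rfloor$. We claim that
\begin{equation}\label{eq:Ti}
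\|T_i\|\ge1/K\qquad\text{for }1\le i\le m.
\end{equation}
Define $u\in\IC^n$ by
\[
\sum_{j=1}^nu_je^{\imath jf}=e^{\imath hf}R(f)\sum_{j=1}^{\lfloor n/2\rfloor}e^{\imath j(f-2\pi i/n)},
\]
and let $z=(-u,u)$. Then $\|u\|^2\le n$, and $z^*\Sigma_0z\le4\alpha n+Kn^2\alpha^2\le K\alpha n$. For $|f-2\pi i/n|\le1/n$, the displayed polynomial has modulus at least $n/K$, and $\hat\beta_i(f)\ge1/K$. So $z^*M_iz\ge n/K$, which proves \eqref{eq:Ti}.

\emph{The family.} Let $\eta,b\in(0,1/4)$, $\Theta=[-2b,2b]$ and $\theta_0=0$. For large $n$, choose disjoint closed intervals $\Theta_n\subset(b,2b)$ of length $b/n^2$. Let $\sigma:\Theta_n\to[0,1]^m$ be a path that starts and ends at $0$, visits every vertex, and has Lipschitz constant at most $2^{m+1}n^2/b$. With $\alpha$, $m$ and $\beta_i$ those associated with $n$, define
\[
C_\theta=(1+\theta)\Bigl\{C_0+\eta\alpha\sum_{i=1}^m\sigma_i(\theta)\diag(0,\beta_i)\Bigr\}\qquad\text{for }\theta\in\Theta_n,
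\]
and let $C_\theta=(1+\theta)C_0$ outside all these intervals. We have $|\beta_i(x)|\le2n/(1+x^2)$ and $\alpha2^mn^4\to0$, so Assumption~\ref{ass:cov} holds. The variance of $Z_1$ gives \eqref{eq:ident}.

\emph{Overfitting.} For $\theta\in\Theta_n$, put $H=\eta\sum_i\sigma_i(\theta)T_i$, so that $0\preceq H\preceq\eta I$. With $\xi=\Sigma_0^{-1/2}y$,
\[
\cL(\theta)-\cL(0)\ge-bN-\tfrac12\tr H+\tfrac12\xi^t(H-H^2)\xi .
\]
Choosing the best vertex gives
\[
\max_{\Theta_n}\cL-\cL(0)\ge\frac\eta2Y-\frac{\eta^2}2\|\xi\|^2-bN,\qquad Y=\sum_{i=1}^m(\xi^tT_i\xi-\tr T_i)_+ .
\]
The $L^1$ and $L^2$ norms of centered Gaussian quadratic forms are comparable. So \eqref{eq:Ti} gives $\IE Y\ge N/K$, with $K$ independent of $\eta$ and $b$. Since $\|\nabla Y\|\le2\|\xi\|$, the Gaussian Poincar\'e inequality bounds the variance of $Y$ by $4N$. Choosing first $\eta$ and then $b$ small, we find that $\max_{\Theta_n}\cL-\cL(0)\ge bN$ with probability tending to one. On $[-b,b]$ the model is a pure scale family, so $\max_{|\theta|\le b}\cL(\theta)-\cL(0)=O_P(1)$. The result follows.
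\end{proof}

Two cases remain outside these results. One is the critical case $|\Omega_\theta|=(2\pi)^dD$. The other is that of spectral density matrices that are singular at every frequency, as for divergence-free fields. There the reduction \eqref{eq:reduce} is unavailable, and the relative positions of the locations of different components must play a role.

\end{document}
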